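# Counterfactual Mediators in Reinforcement Learning: Characterization, Discovery and Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

Which events in an episode are causal variables, and can an agent find them? We answer both questions for finite Markov decision processes with a binary outcome, and for binary events that are necessary for success. An event is called causal if, in some structural causal model of the process, one policy controls it and earlier actions reach the outcome only through it. We prove that this holds exactly when the event is a subgoal that is optimal for every continuation, and exactly when a Bellman inequality holds. Every such process has a canonical longest chain of causal variables, computable in polynomial time. Given a near-optimal policy, coverage and a realizable classifier class, these variables can be learned from a number of episodes that does not depend on the number of states. In contrast, maximizing the natural indirect effect formula can force a policy that always fails. Without necessity, deciding complete mediation exactly is PSPACE-hard, even for a binary mediator and outcome.

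## 1 Introduction

Transfer, temporal abstraction and explanation all require an agent to summarize a long episode by a few events that matter. Causal inference has a precise name for such an event: a *complete mediator*, through which a treatment exerts all of its effect on an outcome (Pearl 2001). The notion is counterfactual, and it is normally applied to a variable chosen in advance and a treatment given once.

Herlau and Larsen (2022) proposed that the agent choose the variable. Their treatment is a choice of policy, and their mediator records whether a learned event occurred. Event and policy are trained to maximize the formula for the natural indirect effect (NIE), and no generative model is fitted. They close by asking what justifies calling the result causal. We take up that question: which events can be mediators of a whole sequence of actions, and how can they be found among the exponentially many candidates?

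Their DoorKey environment shows what is wanted. The agent's behavior before it opens the door determines *whether* the door is opened. It does not determine the situation in which the agent then stands, which is fixed by the layout. Two things follow. The door mediates the earlier actions, and it is a safe subgoal whatever comes next.

We show that these two properties coincide for binary events necessary for success, in any finite episodic process.

- **Characterization.** A Bellman equation gives the least possible rate at which actions change how an event happens. The event is causal exactly when this rate is zero, and exactly when it is an optimal subgoal for all continuations (Theorems 1 and 2).
- **Discovery.** A deletion algorithm finds a canonical longest chain of causal variables in polynomial time (Theorem 3). Given a near-optimal policy, the variables can be learned without a transition model, either from resets or under coverage and realizability (Theorem 4).
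- **Limits.** If two mediator values each leave the outcome uncertain, exact verification is PSPACE-hard, and treating policies as ordinary treatments can miss a direct effect (Theorem 5).

**Related Work:** For a single decision, complete mediation is the exclusion restriction of instrumental variable analysis. Its testable implications are known (Pearl 1995; Richardson and Robins 2014; Song et al. 2024), also under monotonicity (Balke and Pearl 1997; Kitagawa 2015; Kwon and Roth 2024). Our Bellman inequality reduces to the monotone test when there is one decision. The sequential problem differs because the environment must respond before it sees the later actions. Gallego et al. (2014) study this constraint in Bell experiments.

Macro-variables have been defined through interventional consistency (Chalupka, Perona and Eberhardt 2015; Rubenstein et al. 2017). Kekić et al. (2025) learn them to explain policies and prove uniqueness for additive-noise models. Baier et al. (2022) define causes by probability raising. Oberst and Sontag (2019) and Lally, Kazemi and Paoletti (2025) study counterfactuals in Markov decision processes, but do not search for mediators.

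Bottlenecks are a traditional source of subgoals (McGovern and Barto 2001). A subtask solved in isolation can be suboptimal because of the state in which it exits (Parr 1998; Dietterich 2000; Marthi, Russell and Andre 2006). In deterministic environments our variables reduce to graph dominators (Lengauer and Tarjan 1979). The deletion scheme follows the core algorithm of Matula and Beck (1983), and the classifier we use is related to hindsight credit assignment (Harutyunyan et al. 2019).

## 2 Methods

Consider a Markov decision process (MDP) with finite state set $\mathcal S$, finite action set $\mathcal A$, start state $s_0$ and kernel $P$. An episode ends at the goal $g\in\mathcal S$, with $Y=1$, or at a failure symbol $\dagger\notin\mathcal S$, with $Y=0$. From every state and under every policy, the expected number of remaining steps is at most $H$. This covers finite horizons, and discounting read as random termination. The optimal success probability is $v^*(s)$. All proofs are in the appendix.

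### 2.1 Mediation Analysis

For a baseline policy $\pi_a$, a second policy $\pi_b$ and a binary event $Z$, Herlau and Larsen maximize

$$\big(\mathbb E_{\pi_a}[Y\mid Z=1]-\mathbb E_{\pi_a}[Y\mid Z=0]\big)\big(P_{\pi_b}(Z=1)-P_{\pi_a}(Z=1)\big).\tag{1}$$

This formula identifies the NIE under assumptions about $Z$ that a learned event need not satisfy.

Let the start state offer three actions. *Idle* fails. *Work* reaches a door with probability $1/2$ and otherwise fails, and the door leads to the goal with probability $1/2$. *Jump* leads to a pit, from which the episode fails. Let $\pi_a$ idle or work with equal probability, so that its return is $1/8$.

**Proposition 1.** *In this MDP, the maximum of (1) over events and policies is $7/8$. At every maximizer, $\pi_b$ jumps with probability one and has return zero.*

The door scores only $1/8$. The event "goal or pit" wins because one of its parts is predictive and the other is manipulable. We therefore return to the counterfactual meaning of mediation.

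### 2.2 Causes and Effects in Reinforcement Learning

A *world* assigns a resulting state to every finite action sequence. A *structural causal model* (SCM) of the MDP is a distribution over worlds under which each fixed action sequence produces the Markov chain prescribed by $P$. Every policy then has its usual trajectory law. The noise may be dependent over time, so all SCMs of an MDP agree on every experiment while differing on counterfactuals.

Through Section 2.5 we merge into $\dagger$ all states from which the goal is unreachable, so that $v^*>0$ on $\mathcal S$. An event necessary for success is described by a *region* $R\subseteq\mathcal S\setminus\{g\}$, the states in which it has not yet happened. Put

$$\tau=\min\{t:S_t\notin R\},\qquad X=S_\tau,\qquad Z=1\{X\ne\dagger\}.$$

We call $X$ the *exit*, and let $m$ be the least value of $v^*$ at a possible exit other than $\dagger$. A region is *reduced* if it contains $s_0$ and each of its states can be reached from $s_0$ within it. Dropping the other states does not change the event.

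**The combined policy:** A policy $\pi$ acts until $\tau$, and a *continuation* $\sigma$ then takes over. The continuation sees the trajectory from $\tau$ onward, and may give up the reward at $\tau$ or later. Both are deterministic and may use memory. In each world they define $X(\pi)$, $Z(\pi)$ and $Y(\pi,\sigma)$.

Let $b$ be a stationary deterministic policy, whose role is to bring the event about. Write $\pi^t$ for the policy that follows $\pi$ for $t$ steps and $b$ afterward.

**Definition.** The pair $(R,b)$ is a *causal variable* if there are an SCM and binary random variables $U(\sigma)$ such that, for all $\pi,\sigma,t$, almost surely

$$\text{(M1)}\quad Y(\pi,\sigma)=Z(\pi)\,U(\sigma),\qquad\qquad\text{(M2)}\quad Z(\pi^t)\ge Z(\pi).$$

Condition (M1) is complete mediation. The natural direct effect is zero in every world, so the true NIE equals the total effect. Condition (M2) is manipulability: handing control to $b$ never loses the event. It is a sequential form of the monotonicity of Imbens and Angrist (1994). The variables $Z(\pi)$ and $U(\sigma)$ may be confounded.

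### 2.3 Bellman Updates

Let $h_s$ be the law of the exit when $b$ is run from $s$. It is the point mass at $s$ if $s\notin R$, and for $s\in R$,

$$h_s=h_{s,b(s)},\qquad h_{s,a}=\sum_{s'}P(s'\mid s,a)\,h_{s'}.$$

With $\|\mu\|_+=\sum_{x\ne\dagger}\max\{\mu(x),0\}$, define the *defect*

$$\ell_R(s,a)=\|h_{s,a}-h_s\|_+,\qquad \ell(R)=\max_{s\in R,\,a}\ell_R(s,a).\tag{2}$$

Call a step $t<\tau$ *diverting* if $X(\pi^{t+1})\notin\{X(\pi^t),\dagger\}$. Its action then does something other than leave the exit unchanged or prevent the event.

**Theorem 1 (Least diversion).** *Fix a region $R$ and a policy $b$.*

*(a) In every SCM, given a history with $t<\tau$, $S_t=s$ and $A_t=a$, step $t$ is diverting with probability at least $\ell_R(s,a)$. For some continuation, it turns failure into success with probability at least $m\,\ell_R(s,a)$.*

*(b) One SCM attains the first bound at all histories and actions simultaneously. In it, for every $\pi$, the probability that (M1) or (M2) fails for some $\sigma$ or $t$ is at most*

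$$\mathbb E_\pi\sum_{t<\tau}\ell_R(S_t,A_t)\le H\ell(R).\tag{3}$$

Thus the least worst-case expected number of diverting steps, over all SCMs, is the optimal value function for the reward $\ell_R$.

**Theorem 2 (Characterization).** *For a reduced region $R$, the following are equivalent.*

1. *$(R,b)$ is a causal variable.*
2. *For every continuation and from every state of $R$, following $b$ until $\tau$ maximizes the success probability.*
3. *$h_{s,a}(x)\le h_s(x)$ for all $s\in R$, all $a$ and all $x\neq\dagger$.*

*If these hold, every policy maximizing $P(Z=1)$ is optimal for every nonnegative payoff of the exit that vanishes at $\dagger$.*

*Moreover, $R$ is causal for some $b$ if and only if it is causal for every stationary deterministic policy that is optimal from all states. This holds if and only if*

$$v^*(s)=\sum_{x\ne\dagger}v^*(x)\,\max_\pi P_\pi(X=x\mid s)\qquad\text{for all }s\in R.\tag{4}$$

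The right side of (4), like (1), multiplies predictiveness by manipulability. It is always at least $v^*(s)$. So causal variables *minimize* this sum of products.

### 2.4 Combined Method

Let $\operatorname{int}(T)$ be the set of states of $T$ whose possible successors in $\mathcal S$ all lie in $T$. Write $R\prec T$ if $R\subseteq\operatorname{int}(T)$. For reduced regions, this says that the first event always comes strictly before the second. A *chain* is a sequence

$$s_0\in R_1\prec\dots\prec R_k\prec\mathcal S\setminus\{g\}.$$

> **Algorithm 1: Causal chain.** Input: $b$ and $\varepsilon\ge0$.
> 1. Set $T_0=\mathcal S\setminus\{g\}$ and $i=1$.
> 2. Set $T_i=\operatorname{int}(T_{i-1})$.
> 3. While some $s\in T_i$ has $\max_a\ell_{T_i}(s,a)>\varepsilon$, delete $s$ and recompute the defects.
> 4. If $s_0\notin T_i$, return $T_{i-1},\dots,T_1$. Otherwise increase $i$ and go to step 2.

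**Theorem 3 (Discovery).** *Fix $b$ and $\varepsilon\ge0$.*

*(a) Every region $T$ contains a largest region of defect at most $\varepsilon$, written $\operatorname{core}_\varepsilon(T)$. Step 3 finds it, whatever the order of deletion.*

*(b) Algorithm 1 returns a longest chain of regions of defect at most $\varepsilon$. Every other such chain satisfies $R_{k+1-i}\subseteq T_i$ for all $i\le k$. The running time is polynomial for an explicitly given rational MDP and rational $\varepsilon$.*

*(c) If $b$ is optimal from all states and $\varepsilon=0$, these chains are, after reduction, exactly the chains of causal variables. Each has a single SCM in which*

$$Z_i=Z_{i-1}U_i(\pi_i),\qquad U_i(\pi_i)\le U_i(b)\quad(1\le i\le k),\qquad Y=Z_kU_{k+1}(\pi_{k+1}).$$

*Here $Z_0=1$, and $\pi_i$ is any policy for stage $i$ that sees only that stage.*

The output is therefore canonical: counted from the goal, each of its variables is as late as possible. Part (c) turns it into a causal diagram whose mechanisms can be changed one at a time. The proof also shows that random or history-dependent events of defect at most $\varepsilon$ cannot come later than the core.

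### 2.5 Learning Without a Transition Model

An exactly optimal policy is not needed. If $R$ has defect at most $\varepsilon'$ for some policy, and $b$ is within $\zeta$ of optimal from every state, then its defect for $b$ satisfies

$$\ell(R)\le H\varepsilon'+(H\varepsilon'+\zeta)/m.\tag{5}$$

The defect can be estimated by a classifier that tries to recognize an action from the exit. In one episode, reach a state $s\sim\rho$, for instance by interrupting an exploratory policy. Draw a uniform action $a$ and a fair sign $c$. Play $a$ if $c=1$ and $b(s)$ otherwise, then follow $b$ to the end.

Let $\mathcal F$ be a finite class of functions $f(s,a,x)\in[0,1]$ that vanish at $x=\dagger$. For $n$ such episodes, put

$$\widehat L(R)=\max_{f\in\mathcal F}\frac{2|\mathcal A|}{n}\sum_{j=1}^n c_j\,1\{s_j\in R\}\,f(s_j,a_j,X_j^R),$$

where $X_j^R$ is the first state outside $R$ after the experiment. The population target is $L(R)=\sum_{s\in R}\rho(s)\sum_a\ell_R(s,a)$.

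**Theorem 4 (Learning).** *Fix $b$, $\varepsilon\ge0$ and $\eta,\delta\in(0,1)$. Each statement holds with probability at least $1-\delta$.*

*(a) Suppose the agent can reset to any state. From $\lceil2\eta^{-2}\ln(2\cdot3^{|\mathcal S|}|\mathcal S||\mathcal A|/\delta)\rceil$ rollouts per state–action pair, one can compute in polynomial time, for any region $T$, a region $\widehat R$ with*

$$\operatorname{core}_\varepsilon(T)\subseteq\widehat R\subseteq\operatorname{core}_{\varepsilon+2\eta}(T),\qquad\ell(\widehat R)\le\varepsilon+2\eta.$$

*(b) Let $\mathcal R$ be a finite class of regions. Suppose that, for each of them, $\mathcal F$ contains $1\{x\neq\dagger,\ h_{s,a}(x)>h_s(x)\}$. Take*

$$n\ge8|\mathcal A|^2\eta^{-2}\ln(2|\mathcal R||\mathcal F|/\delta)$$

*and accept $R$ if $\widehat L(R)\le\varepsilon+\eta$. Then every $R\in\mathcal R$ with $L(R)\le\varepsilon$ is accepted. For every accepted $R$, the left side of (3) is at most $\kappa(\varepsilon+2\eta)$ for all policies that visit each $s\in R$ before $\tau$ at most $\kappa\rho(s)$ times in expectation.*

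By (5), a causal variable has $L(R)\le|\mathcal A|\zeta/m$, so it is accepted once $b$ is good enough. The number of states enters part (b) only through the two classes and the coverage constant $\kappa$. We make no claim about the cost of optimizing over these classes.

### 2.6 Mediators That Are Not Necessary

We now drop (M2) and fix the continuation. Consider an acyclic MDP whose terminal states carry labels $(z,y)$ from a fixed finite set $\Lambda$. Say that $Z$ *can mediate* if some SCM has a random function $U$ with $Y(\pi)=U(Z(\pi))$ almost surely for every $\pi$.

**Theorem 5 (Dichotomy).**

*(a) Suppose at most one value $z^*$ occurs in $\Lambda$ with more than one outcome. Then $Z$ can mediate if and only if*

$$\sum_y\max_\pi P_\pi(Z=z^*,Y=y\mid s)\le1$$

*at every reachable state. This can be checked in polynomial time.*

*(b) For every other $\Lambda$, deciding whether $Z$ can mediate is PSPACE-hard, with rational probabilities written in binary. There is also an MDP in which $Z$ cannot mediate, although the sharp instrumental variable test, with the policy as instrument, is passed from every state.*

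Part (a) is Pearl's instrumental inequality applied at every state, and it covers necessary events. Part (b) applies as soon as a binary event can be bypassed and both of its values allow success and failure.

## 3 Examples

### 3.1 The DoorKey Environment

Suppose a layout is drawn at the first step, independently of the action, and is visible in the state. Moves are deterministic, and each step ends the episode with probability $1-\gamma$. This replaces the fixed time limit of the original experiment by discounting.

Within a layout, $h_s$ has a single atom besides $\dagger$. By Theorem 2, an event is causal exactly when each layout has only one possible exit other than $\dagger$. Unlocking the door qualifies, since the agent must face it from one cell while holding the key. Picking up the key does not qualify if it can be done from several cells.

The door is causal even if layouts with an easy door also have an easy goal. In that case $Z$ and $Y$ are confounded, and (1) need not equal the true NIE.

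### 3.2 A Variable Without a Bottleneck State

Let $R=\{s_0\}$ have two exits that can reach the goal. Action $b(s_0)$ leads to $x_1$ or $x_2$ with probability $1/2$ each. The other action leads to $x_1$ with probability $p$ and fails otherwise. The defect is $\max\{p-1/2,0\}$.

For $0<p\le1/2$ the event is causal, although neither exit is unavoidable and the exit law given $Z=1$ depends on the policy. In the SCM, a hidden coin decides which exit is open. For $p>1/2$ no choice of $b$ makes the event causal, because the two exits favor different actions.

## 4 Conclusion

For a necessary binary event, calling it causal has a definite content. Some model consistent with all experiments makes it a controllable complete mediator, and equivalently it can be pursued as a subgoal without regard to what follows. Being causal in this sense does not depend on a baseline policy, and an optimal policy is enough to find the longest chain.

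There are limitations. Experiments can show that a mediating SCM exists, but cannot show that it is the true one. Some environments have no causal variable before the goal, or only ones that every policy achieves equally often. A distractor that evolves over time can be influenced at the exit through timing, and must first be removed from the state. Finally, Theorem 5(b) concerns exact verification and does not rule out approximation.

## Appendix

### A.1 Proof of Proposition 1

Put $\beta_z=\mathbb E_{\pi_a}[Y\mid Z=z]$. Expression (1) equals $\sum_z\beta_zP_{\pi_b}(Z=z)-1/8$, which is at most $7/8$. The event "goal or pit" with the action *jump* attains this.

Equality requires $\beta_z=1$ whenever $P_{\pi_b}(Z=z)>0$. Suppose $\pi_b$ idles or works with positive probability. Then some failed trajectory, together with some value $z$, has positive probability under both policies. This gives $\beta_z<1$. ∎

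### A.2 Proof of Theorem 1

**(a)** Given the history, $X(\pi^t)$ has law $h_s$ and $X(\pi^{t+1})$ has law $h_{s,a}$. Hence the probability that $X(\pi^{t+1})=x\neq X(\pi^t)$ is at least $h_{s,a}(x)-h_s(x)$. Sum over the set $E$ of $x\ne\dagger$ for which this is positive.

For the second bound, let $\sigma$ act optimally after an exit in $E$ and give up otherwise. The two success probabilities differ by $\sum_{x\in E}(h_{s,a}(x)-h_s(x))v^*(x)\ge m\,\ell_R(s,a)$.

**(b)** We generate a state $S_\alpha$ and a hidden label $L_\alpha$ for each action sequence $\alpha$, until the path leaves $R$. At the root, draw $L\sim h_{s_0}$. If $S_\alpha=s\in R$, do the following with fresh randomness for each action $a$.

1. Draw $L_{\alpha a}$ given $L_\alpha$ from a maximal coupling of $h_s$ and $h_{s,a}$. This coupling puts mass $\min\{h_s(x),h_{s,a}(x)\}$ on $(x,x)$.
2. Given $L_{\alpha a}=x$, set $S_{\alpha a}=s'$ with probability $P(s'\mid s,a)h_{s'}(x)/h_{s,a}(x)$.

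Suppose that, given the states along $\alpha$, the label $L_\alpha$ has law $h_s$. Under the same conditioning, $(S_{\alpha a},L_{\alpha a})$ then has law $P(s'\mid s,a)h_{s'}(x)$. So the supposition holds by induction, and the states follow $P$.

For each $x\in\mathcal S\setminus R$, draw one independent world $\omega_x$ started at $x$. Use it after *every* path that exits at $x$. This defines an SCM.

When $a=b(s)$, the coupling leaves the label unchanged. Following $b$ leaves $R$ almost surely, at a state whose label is that state itself. Therefore $X(\pi^t)$ is the label reached by $\pi$ at time $t$. A step is diverting with conditional probability

$$\sum_{x\ne\dagger}\big(h_{s,a}(x)-\min\{h_s(x),h_{s,a}(x)\}\big)=\ell_R(s,a).$$

Put $U(\sigma)=Y(b,\sigma)$, and suppose no step of $\pi$ is diverting. If $X(\pi)=\dagger$, both conditions hold trivially. If $X(\pi)=x\neq\dagger$, backward induction from $t=\tau$ gives $X(\pi^t)=x$ for all $t$, including $X(b)=x$. This is (M2). It also gives (M1), because both policies continue in $\omega_x$. A union bound over steps proves (3). ∎

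### A.3 Proofs of (5) and Theorem 2

Let $d$ be the exit law of any policy started at $s\in R$. Telescoping $h_{S_t}$ gives

$$d-h_s=\mathbb E\sum_{t<\tau}(h_{S_t,A_t}-h_{S_t}),\qquad\text{so}\qquad\|d-h_s\|_+\le H\ell(R).\tag{6}$$

**Inequality (5).** Let $h'$ be the exit laws of the policy with defect at most $\varepsilon'$, and $h$ those of $b$. By (6), both $\|h_{s,a}-h'_s\|_+$ and $\|h_s-h'_s\|_+$ are at most $H\varepsilon'$. With $v^*(\dagger)=0$,

$$\langle h_s,v^*\rangle\ge v^*(s)-\zeta\ge\langle h'_s,v^*\rangle-\zeta .$$

Since $m\le v^*\le1$ on exits other than $\dagger$, this gives $m\|h'_s-h_s\|_+\le H\varepsilon'+\zeta$. The triangle inequality proves (5).

**1 ⇒ 2.** Choose a history of positive probability that reaches $s$ within $R$, at time $t$. Let $\pi$ play its actions and then any policy. By (M1) and (M2), $Y(\pi^t,\sigma)\ge Y(\pi,\sigma)$. Take expectations given the history.

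**2 ⇒ 3.** Let $\sigma$ act optimally after exit $x$ and give up otherwise. Then $h_{s,a}(x)v^*(x)\le h_s(x)v^*(x)$, and $v^*(x)>0$.

**3 ⇒ 1.** Apply Theorem 1(b).

Under condition 3, (6) shows that every exit law is at most $h_s$ away from $\dagger$. A maximizer of $P(Z=1)$ has at least the same total mass there, so its exit law equals $h_s$. This proves the claim about payoffs.

Inequality (5) with $\varepsilon'=\zeta=0$ allows $b$ to be replaced by any optimal policy. For optimal $b$ we have $v^*(s)=\langle h_s,v^*\rangle$. So (4) holds exactly when $h_s(x)=\max_\pi P_\pi(X=x\mid s)$ for all $s\in R$ and $x\ne\dagger$. By (6), this is condition 3. ∎

### A.4 Proof of Theorem 3

Let $s\in R\subseteq R'$. A path that leaves $R$ at $x$ continues under $b$ until it leaves $R'$. Away from $\dagger$, therefore,

$$h^{R'}_{s,a}-h^{R'}_s=\sum_{x\ne\dagger}\big(h^R_{s,a}(x)-h^R_s(x)\big)\,h^{R'}_x .$$

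Each $h_x^{R'}$ is a probability distribution, so

$$\ell_{R'}(s,a)\le\ell_R(s,a).\tag{7}$$

**(a)** Let $R\subseteq T$ have defect at most $\varepsilon$. While the current set contains $R$, (7) prevents the deletion of any state of $R$. So the final set contains $R$, and it has defect at most $\varepsilon$ by the stopping rule.

The argument extends to a random or history-dependent stopping time that occurs no later than the exit from $T$. Suppose its defect, defined as in (2), is at most $\varepsilon$ at every history where it has not fired. Let $R'$ be the set of final states of such histories. The strong Markov property gives the displayed identity, so $\ell(R')\le\varepsilon$ and $R'\subseteq\operatorname{core}_\varepsilon(T)$.

**(b)** We have $T_i=\operatorname{core}_\varepsilon(\operatorname{int}T_{i-1})$, and both operations preserve inclusion. Induction gives $R_{k+1-i}\subseteq T_i$. In particular $s_0\in T_k$, so the output has length at least $k$.

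Every state can reach the goal, so $\operatorname{int}(T)\ne T$ for each nonempty region. There are thus at most $|\mathcal S|$ rounds and deletions. Each requires solving one rational linear system for the vectors $h_s$.

**(c)** The first claim follows from Theorem 2, since reduction preserves $\prec$ and the defects of the remaining states.

For each $i\le k$ and $x\in R_i$, draw an independent world $\omega_{i,x}$ from Theorem 1(b), for region $R_i$ and start $x$. Draw arbitrary independent worlds $\omega_{k+1,x}$ for the last stage. Use $\omega_{i,x}$ throughout stage $i$ whenever that stage starts at $x$. This is an SCM.

Put $x_0=s_0$, and let $x_i$ be the exit of $b$ in $\omega_{i,x_{i-1}}$, with $\dagger$ absorbing. These exits do not depend on the policies. No step is diverting, so by induction every choice of policies ends stage $i$ at $x_i$ or fails. Let $U_i(\pi_i)$ indicate that $\pi_i$ completes stage $i$ in $\omega_{i,x_{i-1}}$, and set it to zero if $x_{i-1}=\dagger$. The stated equations follow. ∎

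### A.5 Proof of Theorem 4

**(a)** Each rollout plays $a$ at $s$ and then follows $b$. It yields a sample from $h_{s,a}$ for every region containing $s$. Now

$$\ell_R(s,a)=\max_{E\subseteq\mathcal S\setminus R}\big(h_{s,a}(E)-h_{s,b(s)}(E)\big),$$

and there are at most $3^{|\mathcal S|}$ pairs $(R,E)$. By Hoeffding's inequality and a union bound, all these probabilities are estimated within $\eta/2$. So all defects are estimated within $\eta$.

Run the deletion step with the estimates and threshold $\varepsilon+\eta$. By (7), no state of $\operatorname{core}_\varepsilon(T)$ is deleted. The result has true defect at most $\varepsilon+2\eta$.

**(b)** For fixed $R$ and $f$, each summand, including the factor $2|\mathcal A|$, lies in $[-2|\mathcal A|,2|\mathcal A|]$. Its mean is

$$\sum_{s\in R}\rho(s)\sum_a\langle h_{s,a}-h_s,f(s,a,\cdot)\rangle .$$

This is at most $L(R)$, with equality for the assumed indicator. Hoeffding's inequality and a union bound give $|\widehat L(R)-L(R)|\le\eta$ for all $R\in\mathcal R$. Under the coverage condition, the left side of (3) is at most $\kappa L(R)$. ∎

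### A.6 Proof of Theorem 5

Let $W(s)$ be the set of laws of $U$ over all mediating SCMs started at $s$. At a terminal state labeled $(z,y)$, it consists of the laws under which $U(z)=y$ surely. Elsewhere,

$$W(s)=\bigcap_a\ \sum_{s':\,P(s'\mid s,a)>0}P(s'\mid s,a)\,W(s'),\tag{8}$$

where the sum is a Minkowski sum. Similar recursions appear in multi-objective games (Chen et al. 2013).

For "$\subseteq$", condition on the state that follows action $a$. For "$\supseteq$", write $\nu=\sum_{s'}P(s'\mid s,a)\nu_{a,s'}$ for each $a$, with $\nu_{a,s'}\in W(s')$. Draw $U\sim\nu$. Independently for each $a$, draw $s'$ with probability $P(s'\mid s,a)\nu_{a,s'}(U)/\nu(U)$. Then draw the remaining world from the SCM for $\nu_{a,s'}$, conditioned on $U$.

**(a)** Only $U(z^*)$ matters. Put $r_s(y)=\max_\pi P_\pi(Z=z^*,Y=y\mid s)$, and let $\Delta$ be the probability simplex. If $\|r\|_1\le1$, then

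$$\{\nu\in\Delta:\nu\ge r\}=r+(1-\|r\|_1)\Delta .$$

Averaging such sets averages the vectors $r$, and intersecting them takes the coordinatewise maximum. By induction, $W(s)=\{\nu\in\Delta:\nu\ge r_s\}$ whenever the inequality holds at all later states. If it fails at a reachable state, (8) makes $W(s_0)$ empty. Backward induction computes all $r_s$.

**(b)** We use two mediator values with two outcomes each. Unused values of $U$ can be overwritten, so we may take $U\in\{0,1\}^2$. Its laws form a tetrahedron, and the four terminal sets are edges forming a cycle. Put the origin at the centroid. Choose coordinates $(x,y,w)$ in which the edge vectors are, up to sign, $e_1,e_2,e_3$ and $e_1+e_2+e_3$.

*Step 1: MDPs simulate circuits of convex sets.* The inputs of a circuit are rational points and the segments $[-d,d]$ for the four edge vectors $d$. Its gates are intersections and Minkowski combinations with positive rational coefficients.

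By (8), a choice between two adjacent edges gives a vertex. Chance states then give every rational point of the tetrahedron. Averaging an edge with the midpoint of the opposite edge gives $\frac14[-d,d]$. Mixing with the origin shrinks any set.

Number the circuit's sets $C_1,C_2,\dots$ in evaluation order. Take an integer $M\ge4$ that is at least twice every coefficient and that scales every input point into the tetrahedron. We can then build, in order, states with $W=M^{-i}C_i$, using chance for combinations and choice for intersections. This takes polynomial time. It remains to show that nonemptiness of a circuit's output is PSPACE-hard.

*Step 2: Circuits can shear.* A *patch* of a linear subspace $V$ is a subset of $V$ containing $V\cap[-1,1]^3$. The four input segments are patches. An intersection of patches is a patch of the intersection. A sum of patches of rational subspaces becomes a patch of the sum after scaling by an integer of polynomial bit length, by Cramer's rule.

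We can therefore perform joins and meets in the projective plane, starting from four points in general position. Von Staudt's classical constructions (see Richter-Gebert 2011) give parallels, and hence vector addition, in the chart $w=1$. Binary doubling produces any integer point of that chart in polynomially many steps, and so any rational direction in the plane $w=0$. By symmetry the same holds in the other coordinate planes. Further joins and meets give a patch of any rational line or plane.

This has two consequences.

- Any rational half-space cut to a box is computable. Add a long transversal coordinate segment to a scaled patch of the boundary plane, translate, and intersect with the box. Boxes are sums of input segments.
- A bounded set can be projected along a rational line onto a rational plane. Add a large patch of the line and intersect with a large patch of the plane.

Project a set in the plane $w=0$ along $e_3$ onto the plane $w=x$, and back along $(0,k,-1)$. This maps $(x,y)$ to $(x,y+kx)$. After a translation we obtain

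$$\Gamma_k(x,y)=(x+2k,\ y+kx+k^2)$$

for any integer $k$, at cost polynomial in the bit lengths of $k$ and of a bound on the set. Note that $\Gamma_k\Gamma_{k'}=\Gamma_{k+k'}$.

*Step 3: Polygons encode functions.* For $\varphi:\mathbb Z\to[0,1]$, put

$$K(\varphi)=\{(x,y):y\ge jx-j^2-\varphi(j)\ \text{ for all }j\in\mathbb Z\}.$$

Then

$$\begin{aligned}K(\min\{\varphi,\psi\})&=K(\varphi)\cap K(\psi),\\ K(\varphi(\cdot+k))&=\Gamma_{-k}K(\varphi),\\ K(\tfrac12\varphi+\tfrac12\psi)&=\tfrac12K(\varphi)+\tfrac12K(\psi).\end{aligned}\tag{9}$$

The first identity is immediate. The second holds because $\Gamma_k$ carries the half-plane $y\ge jx-j^2-c$ to the one with index $j+k$ and the same $c$.

In the third, "$\supseteq$" follows by averaging inequalities. For "$\subseteq$", the sequence $j^2+\varphi(j)$ is convex. Hence $K(\varphi)$ is the convex hull of the intersection points of consecutive boundary lines, and these points are affine in $\varphi$.

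Finally, for $\theta\in[0,1]$, we have $(0,-\theta)\in K(\varphi)$ exactly when $\varphi(0)\ge\theta$.

*Step 4: The reduction.* Quantified subset sum asks, for natural numbers $k_1,\dots,k_q,B$ in binary with $q$ even, whether

$$\exists u_1\forall u_2\cdots\exists u_{q-1}\forall u_q\in\{0,1\}:\ \sum_iu_ik_i=B.$$

It is PSPACE-complete (Travers 2006, Lemma 4). Following Haase and Kiefer (2015), we replace the universal player by a coin.

Put $\varphi_q(j)=1\{j\ne B\}$. Let $\varphi_{i-1}$ be the minimum of $\varphi_i$ and $\varphi_i(\cdot+k_i)$ for odd $i$, and their average for even $i$. The formula is true if $\varphi_0(0)=0$. Otherwise it is false and $\varphi_0(0)\ge2^{-q}$. So it is false exactly when $p=(0,-2^{-q})$ lies in $K(\varphi_0)$.

By (9), $K(\varphi_0)$ is computed from $K(\varphi_q)$ by $O(q)$ operations. We claim that $K(\varphi_q)$ may be cut to the box $Q=[-N,N]^2$, with $N=4^{q+1}(2+\sum_ik_i)^2$, without changing whether $p$ belongs to the output.

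Cutting can only shrink the output. Conversely, trace $p\in K(\varphi_0)$ back through the operations. Every point of every $K(\varphi)$ has height $y+2\ge x^2/4$. Splitting a point as a midpoint of two such points at most doubles the height. Applying $\Gamma_k$ adds at most $|k|$ to its square root. So all points needed from $K(\varphi_q)$ have root height at most $2^q(2+\sum_ik_i)$, and lie in $Q$.

It remains to construct $K(\varphi_q)\cap Q$. Choose the least $J$ with $2^J\ge N$. Start from the half-planes $y\ge jx-j^2-1$ for $|j|\le1$, cut to a box that contains $\Gamma_kQ$ for all $|k|\le2^J$. Apply

$$C\mapsto\Gamma_{2^i}C\cap\Gamma_{-2^i}C\qquad(i=0,\dots,J-1).$$

Within $Q$, this imposes exactly the half-planes with $|j|\le2^J$, and the others are redundant there. Intersect with $Q$ and with $y\ge Bx-B^2$ to obtain $K(\varphi_q)\cap Q$.

Intersect the final output with $\{p\}$. The circuit has polynomial size, and is nonempty exactly when the formula is false. Since PSPACE is closed under complement, hardness follows.

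*Step 5: The policy-level test.* The sharp instrumental variable test at $s$ asks for one law of $U$ that can be coupled with each policy's labels separately (Richardson and Robins 2014). It asks whether

$$\overline W(s)=\bigcap_\pi\sum_{z,y}P_\pi(z,y\mid s)\,W(z,y)$$

is nonempty, where $W(z,y)$ is the terminal edge. Clearly $W(s)\subseteq\overline W(s)$.

Each set in this intersection is a sum of segments in four fixed directions. So $\overline W(s)$ is defined by inequalities whose normals come from one fixed finite list. Choose a rational direction orthogonal to none of them. Use Steps 1 and 2 to build a state $s_1$ for which $W(s_1)$ is a centered segment in that direction. Then the origin is interior to $\overline W(s_1)$.

Choose a rational point $p'$ in this interior but off the segment, and a state $s_2$ with $W(s_2)=\{p'\}$. Let $s_0$ offer a choice between $s_1$ and $s_2$. Then $W(s_0)$ is empty, while $p'\in\overline W(s_0)$. At every other state, $W$ is nonempty and hence so is $\overline W$. ∎

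## References

- Baier, C.; Funke, F.; Piribauer, J.; and Ziemek, R. 2022. On probability-raising causality in Markov decision processes. *FoSSaCS*.
- Balke, A.; and Pearl, J. 1997. Bounds on treatment effects from studies with imperfect compliance. *JASA* 92.
- Chalupka, K.; Perona, P.; and Eberhardt, F. 2015. Visual causal feature learning. *UAI*.
- Chen, T.; Forejt, V.; Kwiatkowska, M.; Simaitis, A.; and Wiltsche, C. 2013. On stochastic games with multiple objectives. *MFCS*.
- Dietterich, T. 2000. Hierarchical reinforcement learning with the MAXQ value function decomposition. *JAIR* 13.
- Gallego, R.; Würflinger, L.; Chaves, R.; Acín, A.; and Navascués, M. 2014. Nonlocality in sequential correlation scenarios. *New Journal of Physics* 16.
- Haase, C.; and Kiefer, S. 2015. The odds of staying on budget. *ICALP*.
- Harutyunyan, A.; et al. 2019. Hindsight credit assignment. *NeurIPS*.
- Herlau, T.; and Larsen, R. 2022. Reinforcement learning of causal variables using mediation analysis. *AAAI*. arXiv:2010.15745.
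- Imbens, G.; and Angrist, J. 1994. Identification and estimation of local average treatment effects. *Econometrica* 62.
- Kekić, A.; Schneider, J.; Büchler, D.; Schölkopf, B.; and Besserve, M. 2025. Learning nonlinear causal reductions to explain reinforcement learning policies. arXiv:2507.14901.
- Kitagawa, T. 2015. A test for instrument validity. *Econometrica* 83.
- Kwon, S.; and Roth, J. 2024. Testing mechanisms. arXiv:2404.11739.
- Lally, J.; Kazemi, M.; and Paoletti, N. 2025. Robust counterfactual inference in Markov decision processes. arXiv:2502.13731.
- Lengauer, T.; and Tarjan, R. 1979. A fast algorithm for finding dominators in a flowgraph. *ACM TOPLAS* 1.
- Marthi, B.; Russell, S.; and Andre, D. 2006. A compact, hierarchically optimal Q-function decomposition. *UAI*.
- Matula, D.; and Beck, L. 1983. Smallest-last ordering and clustering and graph coloring algorithms. *JACM* 30.
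- McGovern, A.; and Barto, A. 2001. Automatic discovery of subgoals in reinforcement learning using diverse density. *ICML*.
- Oberst, M.; and Sontag, D. 2019. Counterfactual off-policy evaluation with Gumbel-max structural causal models. *ICML*.
- Parr, R. 1998. Flexible decomposition algorithms for weakly coupled Markov decision problems. *UAI*.
- Pearl, J. 1995. On the testability of causal models with latent and instrumental variables. *UAI*.
- Pearl, J. 2001. Direct and indirect effects. *UAI*.
- Richardson, T.; and Robins, J. 2014. ACE bounds; SEMs with equilibrium conditions. *Statistical Science* 29.
- Richter-Gebert, J. 2011. *Perspectives on Projective Geometry*. Springer.
- Rubenstein, P.; et al. 2017. Causal consistency of structural equation models. *UAI*.
- Song, Y.; Guo, F. R.; Chan, K. C. G.; and Richardson, T. 2024. The categorical instrumental variable model: characterization, partial identification, and statistical inference. arXiv:2405.09510.
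- Travers, S. 2006. The complexity of membership problems for circuits over sets of integers. *Theoretical Computer Science* 369.
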